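# Explicit Limits of Discrete Distribution Estimation under Utility-Optimized Local Differential Privacy: $\ell_p$ Losses, Interaction, and Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete distribution estimation under utility-optimized local differential privacy (ULDP). Yoon, Park, Nam, and Lee expressed the asymptotic minimax mean squared error (MSE) of non-interactive schemes as a saddle value, and evaluated it outside an intermediate privacy regime. We strengthen their theorem in three ways. First, we find the exact minimax constant for every $\ell_p^p$ loss with $0<p\le2$, which includes total variation, with a converse that covers fully interactive protocols. Second, we solve the intermediate regime for the MSE and prove their conjecture that block sizes one and two suffice. With at least three sensitive symbols, the optimal error there is the squared maximum of a sum of three explicit square roots, and the optimal mechanism is unique. Third, we give finite-sample bounds which show that, with at least three sensitive symbols, the second-order term has order $n^{-3/2}$. In the low-privacy regime, we determine the minimax MSE up to an error of $e^{-\Omega(\sqrt n)}$.

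## I. Introduction

Under local differential privacy (LDP), clients randomize their own data before reporting, so the server need not be trusted. LDP hides all input values equally well, although often only some need hiding. In a health survey, for example, a diagnosis may be sensitive while the answer "no illness" is harmless. Utility-optimized LDP (ULDP) [2] protects the sensitive values and lets the others be revealed with some probability.

For discrete distribution estimation, the order of the optimal privacy–utility trade-off (PUT) under ULDP was studied in [2]–[4]. Yoon *et al.* [1] then found its leading constant. Their theorem concerns the MSE, assumes that all clients independently use one mechanism, and is asymptotic. The constant is the value of a saddle-point problem whose dimension grows with the number of sensitive symbols.

In an intermediate range of privacy budgets, [1] solved this problem only numerically, and conjectured that an optimal mechanism must mix block designs and needs only the block sizes one and two. This range and general $\ell_p$ losses are both listed as open in [1, Sec. VIII].

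### A. Our Contribution

We determine the optimal PUT, including the constant, for every $\ell_p^p$ loss with $0<p\le 2$. The converse allows arbitrary interaction and needs only the weaker high–low constraint of [3]. For achievability, we show that a utility-optimized block design (uBD) scheme of [1], tuned to $p$, is optimal with at most two consecutive block sizes. The main theorem of [1] is the non-interactive case $p=2$.

For the MSE, we prove an *equalization property* of saddle points. It yields an explicit solution in the intermediate regime, settles the conjecture, and identifies all optimal mechanisms when there are at least three sensitive symbols. One scalar maximization remains in the solution, and we show that its maximizer cannot in general be written in radicals. The same property gives a converse for every sample size.

### B. Paper Outline

Section II states the problem, and Section III reviews earlier work. Section IV presents our results. Section V proves the converse. Section VI proves achievability and derives the explicit solution. Section VII gives an example, and Section VIII concludes. The remaining proofs are in the appendices.

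### C. Notations and Terminologies

We write $[a]=\{1,\dots,a\}$ and $\Delta_a$ for the probability simplex in $\mathbb R^a$. The point mass at $k$ in $\Delta_v$ is $\delta^{(k)}$. In $\mathbb R^w$, the vectors $e_x$, $\mathbf 1_y$, and $\mathbf 1$ are the indicators of $\{x\}$, $y$, and $[w]$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{h:\sum_xh_x=0\}$. Operators on $\mathcal H$, and their inverses, are extended by zero on $\mathbf 1$. Finally, $c_p$ is the $p$-th absolute moment of a standard normal variable.

## II. Problem Formulation

There are $n$ clients with i.i.d. data $X_1,\dots,X_n\sim P\in\Delta_w$. The sensitive symbols are $\mathcal X_{\rm S}=[v]$, where $1\le v<w$, and $\mathcal X_{\rm N}=[w]\setminus[v]$. For a privacy budget $\epsilon>0$, put
$$m=w-v,\qquad \theta=e^\epsilon-1 .$$
We describe a mechanism $Q$ with finitely many outputs by its nonzero *columns* $q=(Q(y|x))_{x\in[w]}$, which sum to $\mathbf 1$.

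**Definition 1 (ULDP [2]).** A mechanism is $(v,\epsilon)$-ULDP if each column either satisfies $q_x\le e^\epsilon q_{x'}$ for all $x,x'$, or is a multiple of $e_x$ for some $x\in\mathcal X_{\rm N}$.

All such columns lie in the cone
$$\mathcal C=\{q\in\mathbb R^w_{\ge0}: q_x\le e^\epsilon q_{x'}\text{ for all }x\in\mathcal X_{\rm S},\ x'\in[w]\},$$
which defines high–low LDP [3].

**Definition 2.** A *private protocol* is a channel from $[w]^n$ to a transcript $\tau$ whose density, with respect to a $\sigma$-finite measure $\mu$, is $\prod_{j=1}^n q_j(\tau)_{x_j}$ for measurable $q_j(\tau)\in\mathcal C\setminus\{0\}$.

This includes protocols with shared randomness in which clients speak repeatedly and in an adaptive order. Grouping the message probabilities by speaker gives the product form. The condition $q_j\in\mathcal C$ says that the whole transcript is high–low private for client $j$.

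Define the minimax risk
$$M^*_{n,p}=\inf_{Q,\hat P}\ \sup_{P\in\Delta_w}\mathbb E\sum_{x}|\hat P_x-P_x|^p ,$$
where all clients independently apply the $(v,\epsilon)$-ULDP mechanism $Q$, and $\hat P$ takes values in $\mathbb R^w$. Let $M^{\rm int}_{n,p}$ be the same quantity with the infimum over all private protocols. Then $M^{\rm int}_{n,p}\le M^*_{n,p}$. The optimal PUT of [1] is $M^*=\liminf_n nM^*_{n,2}$.

## III. Preliminaries and Related Works

### A. Discrete Distribution Estimation under LDP & ULDP

Under LDP, Ye and Barg [5] found the exact non-interactive constant for $1\le p\le2$. Block designs attain the optimal MSE [6], and Gentle [7] studied their necessity. Nam, Park, and Lee [8] developed a general reduction for non-interactive LDP based on cones and symmetry.

Under ULDP, Murakami and Kawamoto [2] introduced utility-optimized randomized response (uRR). The total variation risk is known up to constant factors for $\epsilon=O(1)$ [3]. To our knowledge, [1] is the only earlier work with an exact minimax constant.

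To state its result, let $b_k=k\theta/(k\theta+v)$. For $\alpha\in[0,1]$ and $t\in\Delta_v$, put $\bar b=\sum_kt_kb_k$ and
$$M_1=\frac{(v-1)^2}{v\theta^2\sum_kt_k\frac{k(v-k)}{(\alpha k\theta+v)(k\theta+v)}},\quad M_2=\frac{(m-1)(1-\alpha)}{m\bar b},\quad M_3=\frac{w(1-\alpha)}{vm\sum_kt_k\frac{k\theta}{\alpha k\theta+v}}. \tag{1}$$
Here $M_1=0$ if $v=1$, and $M_1=\infty$ if $v\ge2$ and $t=\delta^{(v)}$. Let $M(\alpha,t)=M_1+M_2+M_3$. For $v\ge2$, let $c=\binom{v-1}2$ and
$$e^{\epsilon_L}=\begin{cases}1+\sqrt{2m/(m+1)}&(v=2)\\ \sqrt c&(v\ge3),\end{cases}\qquad e^{\epsilon_H}=m+\sqrt{\tbinom{w-1}2}.$$

**Theorem 1 ([1, Thms. 3 and 4]).** We have $M^*=\max_\alpha\min_tM(\alpha,t)$. If $v\ge2$ and $\epsilon\ge\epsilon_H$, then $\alpha=v(\theta-m)/(w\theta)$ and $t=\delta^{(1)}$ form a saddle point.

Saddle points are also given in [1] for $v=1$ and for $\epsilon\le\epsilon_L$. The open case is $v\ge2$ and $\epsilon_L<\epsilon<\epsilon_H$.

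### B. Extremal Mechanisms and Distribution Decomposition

The objects in this subsection come from [1]. Let $\mathcal H_1$ and $\mathcal H_2$ consist of the vectors of $\mathcal H$ supported on $\mathcal X_{\rm S}$ and $\mathcal X_{\rm N}$, respectively. Let $\mathcal H_3$ be the span of $m\mathbf 1_{\mathcal X_{\rm S}}-v\mathbf 1_{\mathcal X_{\rm N}}$. Denote the projections by $\Pi_i$ and the dimensions by $(d_1,d_2,d_3)=(v-1,m-1,1)$. Terms with $d_i=0$ are omitted throughout. Let $P^{(\alpha)}$ equal $\alpha/v$ on $\mathcal X_{\rm S}$ and $(1-\alpha)/m$ on $\mathcal X_{\rm N}$.

The *generators* are $s^{(y)}=\mathbf 1+\theta\mathbf 1_y$ for $\emptyset\ne y\subseteq\mathcal X_{\rm S}$, and $e_x$ for $x\in\mathcal X_{\rm N}$. For $|y|=k$, we have $\langle P^{(\alpha)},s^{(y)}\rangle=1+\alpha\theta k/v$ and
$$\big(\|\Pi_is^{(y)}\|^2\big)_{i}=\theta^2\Big(\frac{k(v-k)}v,\,0,\,\frac{k^2m}{vw}\Big),\qquad \big(\|\Pi_ie_x\|^2\big)_{i}=\Big(0,\,\frac{m-1}m,\,\frac v{mw}\Big). \tag{2}$$

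An *extremal mechanism* has one column $\gamma(y)s^{(y)}$ for each $y$, and one multiple of each $e_x$, $x\in\mathcal X_{\rm N}$. Its *profile* is $t_k=(1-b_k)^{-1}\sum_{|y|=k}\gamma(y)$. Since the columns sum to $\mathbf 1$, we have $t\in\Delta_v$, and the coefficient of each $e_x$ is $\bar b$.

Let $Q^t$ be the extremal mechanism with $\gamma(y)=t_k(1-b_k)/\binom vk$ for $|y|=k$. This is the uBD mechanism built from complete designs, and $Q^{\delta^{(1)}}$ is uRR.

The Fisher information of $Q$ at $P$ is $J_{P,Q}=\sum_q\Pi q(\Pi q)^\top/\langle P,q\rangle$. For an extremal $Q$ with profile $t$ and $\alpha<1$, substituting (2) gives
$$T_i(\alpha,t):=\sum_q\frac{\|\Pi_iq\|^2}{\langle P^{(\alpha)},q\rangle}=\frac{d_i^2}{M_i(\alpha,t)}. \tag{3}$$
Each $T_i$ is linear in $t$.

Let $\mathcal G$ be the group of permutations of $[w]$ preserving $\mathcal X_{\rm S}$. The nonzero $\mathcal H_i$ are pairwise non-isomorphic irreducible representations of $\mathcal G$. Hence the $\mathcal G$-average of a symmetric operator $K$ on $\mathcal H$ is
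$$\sum_i d_i^{-1}\operatorname{tr}(\Pi_iK)\,\Pi_i. \tag{4}$$

### C. Statistical Tools

We use the asymptotic Cramér–Rao bound [16, Thm. 29.4]. For a fixed $Q$ and an interior $P$, it says that $n$ times the worst-case MSE of any estimator sequence has limit inferior at least $\operatorname{tr}J_{P,Q}^{-1}$. This trace is read as $\infty$ if $J_{P,Q}$ is singular.

Several other ideas are borrowed, and are proved below in the form needed. The decomposition of a transcript's Fisher information over clients is used in [9], and gives order-optimal $\ell_p$ bounds in [10]. Posterior normality followed by convexity is the route of [5]. Random limiting information under sequential interaction appears in [11]. Our finite-sample bounds use the van Trees method [12] and the classical multinomial shrinkage estimator [13]. The equalization property is analogous to the equivalence theorem for optimal designs [14].

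## IV. Main Results

Define
$$V_{\rm S}=M_1+\tfrac mwM_3,\qquad V_{\rm N}=M_2+\tfrac vwM_3,\qquad \varphi(a,b)=v(a/v)^{p/2}+m(b/m)^{p/2},$$
and let $\Phi_p(\alpha,t)=\varphi(V_{\rm S},V_{\rm N})$. Note that $\Phi_2=M$.

**Theorem 2.** For all $w>v\ge1$, $\epsilon>0$, and $0<p\le2$,
$$\lim_{n\to\infty}n^{p/2}M^{\rm int}_{n,p}=\lim_{n\to\infty}n^{p/2}M^*_{n,p}=c_p\max_{\alpha\in[0,1]}\min_{t\in\Delta_v}\Phi_p(\alpha,t).$$
The function $\Phi_p$ has a saddle point. At every saddle point $(\alpha^*,t^*)$, the mechanism $Q^{t^*}$ attains the limit, and $t^*$ is supported on at most two consecutive integers. The minimum over $t$ equals the minimum over one scalar $\kappa\in[1,v]$ after substituting
$$M_1=\frac{(v-1)^2D}{v\theta^2(v-\kappa)},\qquad M_2=\frac{(m-1)(1-\alpha)D}{m\theta(\alpha\theta\kappa+v)},\qquad M_3=\frac{w(1-\alpha)D}{vm\theta(\theta\kappa+v)}. \tag{5}$$
Here $D=\alpha\theta^2\kappa+(1+\alpha)\theta v+v^2\rho$, and $\rho$ is the value at $\kappa$ of the piecewise linear interpolation of $k\mapsto1/k$ between integers.

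The converse is proved in Section V, achievability and the reduction (5) in Section VI, and the existence of a saddle point in Appendix A.

Next, we solve the case left open by Theorem 1. Let $G=G_1+G_2+G_3$, where
$$G_1(z)=(v-1)\sqrt{\frac32+\frac{2(z-1)}v},\quad G_2(z)=\sqrt{\frac{m-1}m\big(e^{2\epsilon}-2e^\epsilon z+c\big)},\quad G_3(z)=\sqrt{\frac{w(z^2-c)}{vm}}.$$
The function $G$ is strictly concave on $I=\big[\max(1,\sqrt c),\ (e^{2\epsilon}+c)/(2e^\epsilon)\big]$.

**Theorem 3.** Let $v\ge2$ and $\epsilon_L<\epsilon<\epsilon_H$. Then $M$ has a unique saddle point $(\alpha^*,t^*)$, and the support of $t^*$ is exactly $\{1,2\}$. Let $z^*$ maximize $G$ on $I$.

**Case (a):** If $v\ge3$, then
$$M^*=\frac{G(z^*)^2}{\theta^2},\qquad \alpha^*=\frac{z^*-1}\theta,\qquad \frac{t_2^*}{t_1^*}=\frac{(\kappa^*-1)(2\theta+v)(2\alpha^*\theta+v)}{2(2-\kappa^*)(\theta+v)(\alpha^*\theta+v)}, \tag{6}$$
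where
$$\kappa^*=\frac{v(\xi-1)}{\xi+\theta},\qquad \xi=\frac{w(e^\epsilon-z^*)G_1(z^*)}{m(v-1)^2G_3(z^*)}.$$

**Case (b):** If $v=2$, then $M^*=\max\{G(z^*)^2/\theta^2,\ \min_{1\le\kappa<2}M_0(\kappa)\}$, where
$$M_0(\kappa)=\frac{\theta+3-\kappa}{\theta}\Big[\frac1{\theta(2-\kappa)}+\frac{m-1}m+\frac w{m(\theta\kappa+2)}\Big].$$
If the first entry is strictly larger, (6) holds. Otherwise $\alpha^*=0$, and the last formula of (6) holds with $\kappa^*$ the minimizer of $M_0$.

**Corollary 4.** Let $v\ge3$ and $\epsilon_L<\epsilon<\epsilon_H$. If a ULDP mechanism attains $M^*$ with some estimator sequence, then it equals $Q^{t^*}$ after merging proportional columns and relabeling. In particular, the least number of outputs of an optimal mechanism is $w+\binom v2$, and uRR is not optimal.

If $m=1$, then $G$ is increasing, so $z^*$ is the right endpoint of $I$ and (6) is a formula in radicals. In general, there is no such formula for the saddle point.

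**Proposition 5.** For $(w,v,e^\epsilon)=(5,3,2)$, the number $\alpha^*$ is algebraic of degree eight and is not expressible by radicals over $\mathbb Q$.

Theorem 3 is proved in Section VI-C, Corollary 4 in Appendix B, and Proposition 5 in Appendix C. Our last theorem, proved in Appendix D, concerns finite $n$.

**Theorem 6.** Let $(\alpha^*,t^*)$ be a saddle point of $M$.

(a) For every $n$, we have $M^*_{n,2}\le M^*/(\sqrt n+1)^2$.

(b) Suppose $\alpha^*>0$, which always holds if $v\ge3$. With the explicit constant $\Gamma$ in (18), for every $n$,
$$M^{\rm int}_{n,2}\ge \frac{M^*}{(\sqrt{n+\Gamma}+\sqrt\Gamma)^2}.$$
Hence both $M^{\rm int}_{n,2}$ and $M^*_{n,2}$ equal $M^*/n-\Theta(n^{-3/2})$.

(c) If $v\ge2$ and $\epsilon>\epsilon_H$, both equal $M^*/(\sqrt n+1)^2-O(e^{-\delta\sqrt n})$ for some $\delta=\delta(w,v,\epsilon)>0$.

**Remark 1.** For $v\ge2$ and $\epsilon\ge\epsilon_H$, uRR is optimal for all $p\in(0,2]$ at once. Indeed, at the saddle point in Theorem 1, all ratios $M_i/d_i$ equal $(\theta+v)^2/(w\theta^2)$, so $V_{\rm S}/v=V_{\rm N}/m$. Then $\nabla\Phi_p$ is a positive multiple of $\nabla M$, and the point is also a saddle point of the concave–convex function $\Phi_p$. The constant is $c_pw\big(\sqrt{w-1}\,(\theta+v)/(w\theta)\big)^p$.

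**Remark 2.** For $v\ge4$ and $\epsilon\le\epsilon_L$, $M^*$ equals the LDP constant on the sensitive symbols alone [1, Remark 3]. This never happens for $p<2$. Appendix A gives $\Phi_p(\alpha^*,t^*)>\min_t\Phi_p(1,t)$, and $c_p$ times the right side is the constant of [5].

## V. Converse

This section proves the lower bound in Theorem 2. We first bound the information contributed by one client, and then approximate the posterior uniformly over all protocols.

### A. Reduction to Extremal Mechanisms

For a private protocol, write $\eta_j^P=\Pi q_j/\langle P,q_j\rangle$.

**Lemma 7.** For $j\ne l$ and $x,x'$ in the support of $P$,
$$\mathbb E_P\frac{(q_j)_x}{\langle P,q_j\rangle}=1,\qquad \mathbb E_P\frac{(q_j)_x(q_l)_{x'}}{\langle P,q_j\rangle\langle P,q_l\rangle}=1.$$
In particular, if $P$ has full support, the $\eta^P_j$ are centered and mutually uncorrelated.

*Proof.* The transcript has density $\prod_j\langle P,q_j\rangle$. The two expectations are therefore the total masses of its conditional laws given $X_j=x$ and given $(X_j,X_l)=(x,x')$. The last claim follows from $\Pi\mathbf 1=0$. ∎

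The next lemma adapts the extremal reduction of [1] to the cone $\mathcal C$.

**Lemma 8.** Every $q\in\mathcal C$ is a nonnegative combination of generators. Moreover, if a measure $\nu$ on $\mathcal C\setminus\{0\}$ satisfies $\int q\,d\nu=\mathbf 1$, then some $t\in\Delta_v$ satisfies
$$\int\frac{\|\Pi_iq\|^2}{\langle P^{(\alpha)},q\rangle}\,d\nu\le T_i(\alpha,t)\quad\text{for all $i$ and all }\alpha\in(0,1).$$

*Proof.* Let $q_0=e^{-\epsilon}\max_{x\in\mathcal X_{\rm S}}q_x$, so that $q_x\ge q_0$ for all $x$. Put $y(u)=\{x\in\mathcal X_{\rm S}:q_x>q_0(1+\theta u)\}$. Then
$$q=q_0\int_0^1s^{(y(u))}du+\sum_{x\in\mathcal X_{\rm N}}(q_x-q_0)e_x .$$
The first term is absent if $q_0=0$; otherwise $y(u)\neq\emptyset$ for $u<1$. The coefficients of the generators are measurable in $q$. Integrating them against $\nu$ gives an extremal mechanism, whose profile we call $t$. The map $q\mapsto\|\Pi_iq\|^2/\langle P^{(\alpha)},q\rangle$ is convex and positively homogeneous, hence subadditive. Now apply (3). ∎

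### B. Uniform Asymptotic Lower Bound

**Proposition 9.** We have $\liminf_n n^{p/2}M^{\rm int}_{n,p}\ge c_p\max_\alpha\min_t\Phi_p(\alpha,t)$.

*Proof.* Fix $\alpha\in(0,1)$ and $L>0$. Let $P^0=P^{(\alpha)}$ and $B=1/\min_xP^0_x$. Draw $h$ from $\mathcal N(0,L^2\Pi)$ conditioned on $\|h\|\le n^{1/8}$, and set $P=P^0+h/\sqrt n$. This is an interior point of $\Delta_w$ for large $n$. For any protocol, define
$$\eta_j=\eta_j^{P^0},\qquad U=\frac1{\sqrt n}\sum_j\eta_j,\qquad K=L^{-2}\Pi+\frac1n\sum_j\eta_j\eta_j^\top .$$
We have $\|\eta_j\|\le B$ and
$$\frac{\langle P,q_j\rangle}{\langle P^0,q_j\rangle}=1+\frac{\langle h,\eta_j\rangle}{\sqrt n}\in[1-Bn^{-3/8},\,1+Bn^{-3/8}]. \tag{7}$$
Expectations below are over $(h,\tau)$, and all error terms are uniform over protocols and estimators.

*a) Moment bounds.* By (7), $\eta_j=\eta_j^P(1+\langle h,\eta_j\rangle/\sqrt n)$, and $\|\eta_j^P\|\le2B$ for large $n$. Thus $\|U\|\le\|n^{-1/2}\sum_j\eta_j^P\|+2B^2\|h\|$. Lemma 7 gives $\mathbb E\|U\|\le2B+2B^2L\sqrt w$. So the event $\mathcal E=\{\|U\|\le n^{1/16}\}$ has probability $1-o(1)$.

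Define a measure $\nu$ by $\int\psi\,d\nu=\frac1n\sum_j\mathbb E[\psi(q_j)/\langle P,q_j\rangle]$. Lemma 7 gives $\int q\,d\nu=\mathbf 1$. By (7) and Lemma 8, some $t\in\Delta_v$ satisfies
$$\mathbb E\operatorname{tr}(\Pi_iK)\le d_iL^{-2}+(1+Bn^{-3/8})\,T_i(\alpha,t)\quad\text{for all }i. \tag{8}$$

*b) Posterior approximation.* Expanding the logarithm of (7) shows that the posterior density of $h$ is proportional to
$$\mathbb 1\{\|h\|\le n^{1/8}\}\exp\Big(\langle h,U\rangle-\tfrac12h^\top Kh+O(n^{-1/8})\Big).$$
Since $K^{-1}\preceq L^2\Pi$, on $\mathcal E$ the law $\mathcal N(K^{-1}U,K^{-1})$ gives mass $o(1)$ to $\{\|h\|>n^{1/8}\}$. Hence, on $\mathcal E$, this law is within total variation distance $o(1)$ of the posterior.

Let $\hat h=\sqrt n(\hat P-P^0)$, and truncate each loss $|\hat h_x-h_x|^p$ at a level $A$. Under a Gaussian law, the expected truncated loss is smallest when $\hat h_x$ is the mean. Truncation lowers this minimum by at most $\omega(A)=\mathbb E(L^p|W|^p-A)_+$, where $W\sim\mathcal N(0,1)$. Therefore
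$$\mathbb E\sum_x|\hat h_x-h_x|^p\ge c_p\,\mathbb E\Psi(K)-w\,\omega(A)-A\cdot o(1),\qquad \Psi(K):=\sum_x(e_x^\top K^{-1}e_x)^{p/2}. \tag{9}$$

*c) Symmetrization.* The function $\Psi$ is convex and decreasing in $K$, because
$$(e_x^\top K^{-1}e_x)^{p/2}=\sup_{0\ne u\in\mathcal H}|u_x|^p(u^\top Ku)^{-p/2}.$$
It is also $\mathcal G$-invariant. Jensen's inequality and (4) give
$$\mathbb E\Psi(K)\ge\Psi\Big(\sum_id_i^{-1}\mathbb E\operatorname{tr}(\Pi_iK)\,\Pi_i\Big).$$
Combine this with (8) and (9), and let $n\to\infty$ and then $A\to\infty$. We obtain
$$\liminf_nn^{p/2}M^{\rm int}_{n,p}\ge c_p\min_t\Psi\Big(\sum_i\big(L^{-2}+d_i/M_i(\alpha,t)\big)\Pi_i\Big).$$

The diagonal entries of $\sum_i(M_i/d_i)\Pi_i$ equal $V_{\rm S}/v$ on $\mathcal X_{\rm S}$ and $V_{\rm N}/m$ on $\mathcal X_{\rm N}$. Let $L\to\infty$ along a sequence on which the minimizers converge to some $t'$. The right side then tends to $c_p\Phi_p(\alpha,t')\ge c_p\min_t\Phi_p(\alpha,t)$. This minimum is continuous in $\alpha$, so the bound extends to $\alpha\in[0,1]$. ∎

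## VI. Achievability: Schemes with Two Block Sizes

### A. Estimation Error and Optimality

Fix $(\alpha,t)$ with $M(\alpha,t)<\infty$, and first suppose $\alpha<1$. By (3) and (4), $J=J_{P^{(\alpha)},Q^t}$ equals $\sum_i(d_i/M_i)\Pi_i$. Following [1], assign to the output with column $q$ the estimate
$$Z=P^{(\alpha)}+\frac{J^{-1}\Pi q}{\langle P^{(\alpha)},q\rangle}.$$
This extends continuously to $\alpha=1$. Indeed, for $q=\bar be_x$ we have $\Pi_1q=0$, and the factor $1-\alpha$ in $M_2$ and $M_3$ cancels the denominator. Let $\bar Z$ be the average of $Z$ over the clients.

**Lemma 10.** If $P(\mathcal X_{\rm S})=\beta$, then $\mathbb E_PZ=P$ and
$$\mathbb E_P\|\Pi_i(Z-P^{(\alpha)})\|^2=M_i+(\beta-\alpha)\,\partial_\alpha M_i .$$

*Proof.* By continuity, assume $\alpha<1$. Then
$$\mathbb E_PZ-P^{(\alpha)}=J^{-1}\big(\Pi\mathbf 1+J(P-P^{(\alpha)})\big)=P-P^{(\alpha)}.$$
The second moment is linear and $\mathcal G$-invariant in $P$, so we may replace $P$ by $P^{(\beta)}$. It then equals
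$$\frac{M_i^2}{d_i^2}\sum_q\|\Pi_iq\|^2\frac{\langle P^{(\beta)},q\rangle}{\langle P^{(\alpha)},q\rangle^2}=\frac{M_i^2}{d_i^2}\big(T_i-(\beta-\alpha)\partial_\alpha T_i\big),$$
and $M_i=d_i^2/T_i$ finishes the proof. ∎

**Proposition 11.** At a saddle point $(\alpha,t)$ of $\Phi_p$,
$$\limsup_n\,\sup_P\,n^{p/2}\,\mathbb E_P\sum_x|\bar Z_x-P_x|^p\le c_p\Phi_p(\alpha,t).$$

*Proof.* Let $\sigma_x^2(P)=\operatorname{Var}_PZ_x$. Every $h\in\mathcal H$ satisfies
$$\sum_{x\in\mathcal X_{\rm S}}h_x^2=\|\Pi_1h\|^2+\tfrac mw\|\Pi_3h\|^2,\qquad \sum_{x\in\mathcal X_{\rm N}}h_x^2=\|\Pi_2h\|^2+\tfrac vw\|\Pi_3h\|^2.$$
Apply this to $h=Z-P^{(\alpha)}$. Lemma 10 gives $\sum_{x\in\mathcal X_{\rm S}}\sigma_x^2\le V_{\rm S}+(\beta-\alpha)\partial_\alpha V_{\rm S}$, and likewise for $\mathcal X_{\rm N}$. The function $\varphi$ is increasing and concave, and is differentiable at $(V_{\rm S},V_{\rm N})$ by Appendix A. Hence
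$$\sum_x\sigma_x^p\le\varphi\Big(\sum_{x\in\mathcal X_{\rm S}}\sigma_x^2,\sum_{x\in\mathcal X_{\rm N}}\sigma_x^2\Big)\le\Phi_p+(\beta-\alpha)\partial_\alpha\Phi_p\le\Phi_p(\alpha,t).$$
The last step holds because $\alpha$ maximizes $\Phi_p(\cdot,t)$.

By compactness, it suffices to bound the risk along sequences $P_n\to P$. Since $Z$ is bounded, the Lindeberg theorem gives $\sqrt n(\bar Z_x-P_{n,x})\Rightarrow\mathcal N(0,\sigma_x^2(P))$ under $P_n$. The fourth moments are bounded, so the scaled risk tends to $c_p\sum_x\sigma_x^p(P)$. ∎

### B. Reduction to One Scalar

Fix $\alpha$, and define $r\in\Delta_v$ by
$$r_k\propto\frac{k\,t_k}{(k\theta+v)(\alpha k\theta+v)}.$$
The map $t\mapsto r$ is a bijection that preserves supports. Put $\kappa=\sum_kkr_k$ and $\rho=\sum_kr_k/k$. The inverse map is
$$t_k=\frac{r_k(k\theta+v)(\alpha k\theta+v)}{kD},\qquad D=\alpha\theta^2\kappa+(1+\alpha)\theta v+v^2\rho. \tag{10}$$
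Substituting (10) into (1) gives (5) with this $\rho$.

The case $v=1$ is trivial. For $v\ge2$ and fixed $\kappa<v$, (5) shows that $\Phi_p$ is a positive multiple of $D^{p/2}$, so it is strictly increasing in $\rho$. Since $1/k$ is strictly convex, $\rho$ is minimized at a given mean $\kappa$ exactly when $r$ is supported on $\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$. Together with Propositions 9 and 11, this proves Theorem 2. ∎

### C. Explicit Solution for the MSE

Let $(\alpha^*,t^*)$ be a saddle point of $M$, and let $P^*=P^{(\alpha^*)}$. Define
$$\lambda_i=\frac{M_i(\alpha^*,t^*)}{d_i\sqrt{M^*}},\qquad\Lambda=\sum_i\lambda_i\Pi_i,$$
so that $\operatorname{tr}\Lambda=\sqrt{M^*}$. By (2), the slack $\langle P^*,s^{(y)}\rangle^2-\|\Lambda s^{(y)}\|^2$ is the following polynomial in $k=|y|$:
$$R(k)=\Big(1+\frac{\alpha^*\theta k}v\Big)^2-\theta^2\Big(\lambda_1^2\frac{k(v-k)}v+\lambda_3^2\frac{k^2m}{vw}\Big). \tag{11}$$

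We first treat the endpoint $\alpha=1$. Part (i) below extends a calculation that [1] makes for point masses.

**Lemma 12.** Let $v\ge2$.

(i) If $t_1^*=0$, then $\alpha^*=1$.

(ii) If $e^{2\epsilon}>c$, then $\alpha^*<1$.

*Proof.* With $u_k=t_k(v-k)/k$, differentiating (1) gives
$$\partial_\alpha M(1,t)=\frac{(v-1)^2\sum_ku_kb_k^3}{v\big(\sum_ku_kb_k^2\big)^2}-\frac{v+1}{v\bar b}. \tag{12}$$

(i) Take $t=t^*$. Since $M^*<\infty$, we have $v\ge3$. The Cauchy–Schwarz inequality gives $(\sum u_kb_k^2)^2\le(\sum u_kb_k^3)(\sum u_kb_k)$. Also $\sum u_kb_k\le\frac{v-2}2\bar b$, because $t_1=0$. As $2(v-1)^2>(v+1)(v-2)$, the derivative (12) is positive. Concavity in $\alpha$ forces $\alpha^*=1$.

(ii) Suppose $\alpha^*=1$. Then $t^*$ is supported on the maximizers of $k(v-k)/(k\theta+v)^2$. For $k\ge2$,
$$(v-1)(k\theta+v)^2-k(v-k)(\theta+v)^2=v(k-1)\big[ke^{2\epsilon}-(v-1)(v-k)\big]>0.$$
Hence $t^*=\delta^{(1)}$. But then (12) equals $-2/(vb_1)<0$, contradicting $\alpha^*=1$. ∎

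**Proposition 13 (Equalization).**

(i) If $0<\alpha^*<1$, then $R(k)\ge0$ for all $k\in[v]$, with equality whenever $t_k^*>0$. Moreover, $\|\Lambda e_x\|=P_x^*$ for $x\in\mathcal X_{\rm N}$.

(ii) If $v\ge3$, then $\alpha^*>0$.

(iii) If $\alpha^*>0$, then
$$\|\Lambda q\|\le\langle P^*,q\rangle\quad\text{for all }q\in\mathcal C. \tag{13}$$

*Proof.* Suppose first that $\alpha^*<1$, and let $T=\sum_i\lambda_i^2T_i$ with the $\lambda_i$ held fixed. By (3), at the saddle point we have $T=1$ and $\nabla M=-M^*\nabla T$. For $|y|=k$ and $x\in\mathcal X_{\rm N}$, put
$$g_k=\frac{\|\Lambda s^{(y)}\|^2}{\langle P^*,s^{(y)}\rangle^2},\qquad g_0=\frac{\|\Lambda e_x\|^2}{(P_x^*)^2},\qquad\pi_k=1-(1-\alpha^*)b_k.$$
Summing over the columns of $Q^t$ gives
$$T(\alpha,t)=\sum_kt_k\Big[\frac{g_k\pi_k^2}{1-(1-\alpha)b_k}+\frac{g_0b_k(1-\alpha^*)^2}{1-\alpha}\Big].$$
By first-order optimality, $t^*$ maximizes the linear function $T(\alpha^*,\cdot)$. Therefore
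$$\pi_kg_k+(1-\pi_k)g_0\le1\ \text{ for all }k\in[v],\quad\text{with equality if }t_k^*>0. \tag{14}$$
On the support of $t^*$, this gives $g_k-g_0=(1-g_0)/\pi_k$. Consequently,
$$\partial_\alpha M(\alpha^*,t^*)=M^*\sum_kt_k^*b_k(g_k-g_0)=M^*(1-g_0)\sum_k\frac{t_k^*b_k}{\pi_k}. \tag{15}$$

(i) The derivative (15) vanishes, so $g_0=1$. The claim now follows from (14).

(ii) Suppose $\alpha^*=0$. Then (15) gives $g_0\ge1$, and Lemma 12(i) gives $t_1^*>0$. Here $R(k)=1-g_k$ and $(1-\pi_k)/\pi_k=k\theta/v$ for $k\in[v]$. By (14), the polynomial $\tilde R(k)=R(k)-(g_0-1)k\theta/v$ satisfies $\tilde R(1)=0$ and $\tilde R(2)\ge0$. It has degree at most two, and $\tilde R(0)=1$. Interpolation yields
$$\tilde R(v)=c+\tbinom v2\tilde R(2)\ge1.$$
However, $\tilde R(v)\le R(v)<1$ since $\lambda_3>0$, which is a contradiction.

(iii) By Lemma 8 and the triangle inequality, it suffices to check the generators. For $\alpha^*<1$, this is (i). For $\alpha^*=1$, we have $\Lambda=\sqrt{M^*}\,\Pi_1/(v-1)$. Then $\Lambda e_x=0$ on $\mathcal X_{\rm N}$, and $R(k)\ge0$ is equivalent to $M^*\le M(1,\delta^{(k)})$. ∎

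*Proof of Theorem 3.* We have $e^{2\epsilon}>c$, so $I\subset[1,e^\epsilon)$. For $v\ge3$, the interval $I$ is nonempty by the arithmetic–geometric mean inequality. For $v=2$, it is nonempty because $e^\epsilon>e^{\epsilon_L}\ge2$.

*a) The support.* Lemma 12 gives $\alpha^*<1$ and $t_1^*>0$. By Theorem 2, $t^*$ is supported in $\{1,2\}$. Suppose that $t^*=\delta^{(1)}$.

If $\alpha^*=0$, then $v=2$ by Proposition 13(ii), and (5) at $\alpha=0$ sums to $M_0(\kappa)$. Its derivative
$$M_0'(\kappa)=\frac{\theta+1}{\theta^2(2-\kappa)^2}-\frac{m-1}{m\theta}-\frac{w(\theta+1)(\theta+2)}{m\theta(\theta\kappa+2)^2}$$
is strictly increasing. Since $\epsilon>\epsilon_L$,
$$M_0'(1)=\frac{2m-(m+1)\theta^2}{m\theta^2(\theta+2)}<0.$$
This contradicts the optimality of $\kappa=1$.

If $\alpha^*>0$, put $\zeta=\theta+v$ and $a=\alpha\theta+v$. From (1),
$$\theta^2M(\alpha,\delta^{(1)})=\zeta^2-\frac{a^2}v-\frac{(\zeta-a)^2}m.$$
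Stationarity gives $a=v\zeta/w$, and then $\lambda_i^2=\zeta^2/(w(w-1)\theta^2)$ for every $i$. Substituting into (11),
$$R(2)=\frac2{w(w-1)}\Big[(e^\epsilon-m)^2-\binom{w-1}2\Big].$$
As $\alpha^*>0$, we have $\zeta>w$, that is, $e^\epsilon-m>1$. So $\epsilon<\epsilon_H$ gives $R(2)<0$, contradicting Proposition 13(i). Hence the support is exactly $\{1,2\}$.

*b) The value when $\alpha^*>0$.* Now $R(0)=1$ and $R(1)=R(2)=0$, so
$$R(k)=(k-1)(k-2)/2. \tag{16}$$
Let $z=1+\alpha^*\theta$. Comparing the linear coefficients of (11) and (16), and their values at $k=v$, gives
$$\theta^2\lambda_1^2=\frac32+\frac{2(z-1)}v,\qquad\theta^2\lambda_3^2=\frac{w(z^2-c)}{vm}.$$
By (2), the equation $\|\Lambda e_x\|=P^*_x=(e^\epsilon-z)/(m\theta)$ then reads
$$m(m-1)\theta^2\lambda_2^2=e^{2\epsilon}-2e^\epsilon z+c.$$
Thus $z\in I$ and
$$\theta d_i\lambda_i=G_i(z)\quad\text{for all }i. \tag{17}$$
Summing over $i$ gives $M^*=G(z)^2/\theta^2$.

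*c) A lower bound for every $z\in I$.* Let $\alpha=(z-1)/\theta$, and define $\lambda_i'$ by (17) and $\Lambda'=\sum_i\lambda_i'\Pi_i$. Reversing the calculation in b), the slack at $s^{(y)}$ is $(k-1)(k-2)/2\ge0$. Likewise $\|\Lambda'e_x\|\le P^{(\alpha)}_x$ on $\mathcal X_{\rm N}$. Summing over the columns of $Q^t$ gives $\sum_i\lambda_i'^2T_i(\alpha,t)\le1$ for all $t$. By (3) and the Cauchy–Schwarz inequality, $M(\alpha,t)\ge(\sum_id_i\lambda_i')^2$. Hence $M^*\ge G(z)^2/\theta^2$.

*d) Conclusion.* By b) and c), $\alpha^*>0$ implies $\alpha^*=(z^*-1)/\theta$. The first coordinates of saddle points are the maximizers of the concave function $\min_tM(\cdot,t)$. They form an interval with at most one positive point, so $\alpha^*$ is unique.

If $\alpha^*>0$, then (17) gives $M_1/M_3=G_1(z^*)/G_3(z^*)$. By (5), this says $(\theta\kappa+v)/(v-\kappa)=\xi$, so $\kappa=\kappa^*$. Now (10), with $(r_1,r_2)=(2-\kappa^*,\kappa^*-1)$, gives (6). By Proposition 13(ii), this covers Case (a).

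If $\alpha^*=0$, then $v=2$, and $\kappa^*$ is the unique minimizer of the strictly convex function $M_0$. Both entries of the maximum in Case (b) are lower bounds on $M^*$, and one of them is attained. The second is attained exactly when $\alpha^*=0$. ∎

## VII. Numerical Example

Take $(w,v,e^\epsilon)=(5,3,2)$. Maximizing $G$ on $[1,5/4]$ gives $z^*\approx1.158$. Then $\kappa^*\approx1.285$, $t^*\approx(0.79,0.21,0)$, and $M^*\approx12.22$. As a check, (5) gives $(M_1,M_2,M_3)\approx(8.860,1.497,1.865)$, which has the same sum. For a single block size, $\max_\alpha M(\alpha,\delta^{(k)})$ equals $12.5$ at $k=1$ and $50/3$ at $k=2$. By Corollary 4, every optimal mechanism has at least eight outputs.

## VIII. Conclusion

We determined the optimal PUT under ULDP for all $\ell_p^p$ losses with $0<p\le2$, and showed that neither interaction nor the high–low relaxation changes it. For the MSE, we solved the intermediate regime and gave finite-sample bounds.

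Two questions remain. For $p>2$, our achievability proof fails because $\varphi$ is no longer concave. Also, we have not identified the constant of the $n^{-3/2}$ term outside the regime of Theorem 6(c).

## Appendix A: Convexity and Attainment

Each $M_i$ is concave in $\alpha$, being proportional to a weighted harmonic mean of nonnegative concave functions [1, App. B]. Since $\varphi$ is increasing and concave, $\Phi_p$ is concave in $\alpha$.

As a function of $t$, each $M_i$ is zero or the reciprocal of a linear function, and the latter is log-convex. Sums and positive powers preserve log-convexity, so $\Phi_p$ is convex in $t$.

Thus $\arctan\Phi_p$ is continuous, quasi-concave in $\alpha$, and quasi-convex in $t$ on a product of compact convex sets. Sion's theorem [15] gives a saddle point. Its value is finite, since $\Phi_p(\cdot,\delta^{(1)})$ is bounded.

For $p<2$, we claim that $\Phi_p(\alpha,t^*)>\Phi_p(1,t^*)$ for all $\alpha<1$ close to $1$. If $v=1$, this holds because $\Phi_p(1,t^*)=0$. If $v\ge2$, then $V_{\rm S}^{p/2}$ is smooth at $\alpha=1$, whereas $V_{\rm N}^{p/2}$ has exact order $(1-\alpha)^{p/2}$. This proves the claim. Hence $\alpha^*<1$, and $V_{\rm S},V_{\rm N}>0$ at the saddle point, so $\varphi$ is differentiable there. For $p=2$, $\varphi$ is linear.

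## Appendix B: Proof of Corollary 4

Let $Q$ be optimal and $J=J_{P^*,Q}$. Since $0<\alpha^*<1$, the asymptotic Cramér–Rao bound gives $\operatorname{tr}J^{-1}\le M^*$. By (13),
$$\operatorname{tr}(\Lambda J\Lambda)=\sum_q\frac{\|\Lambda q\|^2}{\langle P^*,q\rangle}\le1.$$
The Cauchy–Schwarz inequality now gives
$$M^*=(\operatorname{tr}\Lambda)^2\le\operatorname{tr}(J^{-1})\operatorname{tr}(\Lambda J\Lambda)\le M^*.$$
Equality forces $J=(\sqrt{M^*}\Lambda)^{-1}=J_{P^*,Q^{t^*}}$, and equality in (13) for every column.

Write a column as a positive combination of generators. Each generator used must be tight in (13), so (16) excludes $|y|\ge3$. Their images under $\Lambda$ must also be positively proportional. But $\Lambda$ is injective on $\mathcal H$, and the vectors $\Pi\mathbf 1_y$ for distinct nonempty proper subsets $y\subset[w]$ are never positively proportional. Hence each column is a multiple of a single generator.

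After merging, $Q$ is therefore extremal, with a profile $t$ supported in $\{1,2\}$. We have $T_3(\alpha^*,t)=T_3(\alpha^*,t^*)$, and $T_3$ is strictly increasing in $t_2$ on such profiles. So $t=t^*$, and the columns $\bar be_x$ of $Q$ and $Q^{t^*}$ agree.

Subtracting their contribution from $h^\top Jh$ shows that both mechanisms give the same quadratic form
$$\sum_{|y|\le2}\frac{\gamma(y)}{\langle P^*,s^{(y)}\rangle}\Big(\sum_{x\in y}h_x\Big)^2 .$$
The variables $h_1,\dots,h_v$ are unconstrained, because $m\ge1$. The off-diagonal coefficients determine $\gamma$ on pairs, and the diagonal ones then determine it on singletons. Thus $Q=Q^{t^*}$, which has $m+v+\binom v2$ outputs. ∎

## Appendix C: Proof of Proposition 5

Here $I=[1,5/4]$, and $G'$ tends to $+\infty$ and $-\infty$ at its two ends. So $G'(z^*)=0$. With $u=4z^*=4(1+\alpha^*)$, this equation is
$$\sqrt{\frac{16}{5+u}}+\sqrt{\frac{5u^2}{u^2-16}}=\sqrt{\frac{12}{5-u}}.$$
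Squaring twice shows that $u$ is a root of
$$F(u)=(5u^4-4u^3+15u^2+64u-2240)^2+768(u^2-25)(u^2-16)^2.$$
We have
$$F\equiv4(u^4+5u^2+3u+3)(u^4+4u^3+u^2+2u+5)\pmod7,$$
$$F\equiv8(u-8)(u^7+3u^6+9u^5+u^4+11u^3+u^2+13u+15)\pmod{17}.$$
The displayed factors are irreducible. The quartics have no factor of degree at most two over $\mathbb F_7$. The factor of degree seven has no root in $\mathbb F_{17}$ and divides $u^{17^7}-u$.

No proper factorization over $\mathbb Q$ is compatible with both degree patterns, so $F$ is irreducible. By Dedekind's theorem, its Galois group contains a $7$-cycle and an element of order four. In particular, the group is doubly transitive.

A solvable doubly transitive group of degree eight has the form $\mathbb F_2^3\rtimes H$, where $H$ is a solvable subgroup of $\mathrm{GL}_3(\mathbb F_2)$ of order divisible by seven. Such an $H$ has order $7$ or $21$. The Sylow $2$-subgroup is then $\mathbb F_2^3$, which has no element of order four. Hence the Galois group of $F$ is not solvable. ∎

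## Appendix D: Proof of Theorem 6

### A. Part (a)

Use $Q^{t^*}$ with the estimator $P^*+\frac{\sqrt n}{\sqrt n+1}(\bar Z-P^*)$. By the bias–variance decomposition and Lemma 10, its MSE at $P$ is
$$\frac{\mathbb E_P\|Z-P\|^2+\|P-P^*\|^2}{(\sqrt n+1)^2}=\frac{\mathbb E_P\|Z-P^*\|^2}{(\sqrt n+1)^2}=\frac{M^*+(\beta-\alpha^*)\partial_\alpha M}{(\sqrt n+1)^2}\le\frac{M^*}{(\sqrt n+1)^2}.$$

### B. Part (b)

Let $\mathcal A$ be the support of $P^*$, let $N=|\mathcal A|$, and put
$$\Gamma=2N\sum_{x\in\mathcal A}\frac{\|\Lambda e_x\|^2}{P_x^*}. \tag{18}$$
Whether $\alpha^*<1$ or $\alpha^*=1$, we have $\Lambda\mathbf 1_{\mathcal A}=0$ and $\Lambda e_x=0$ for $x\notin\mathcal A$.

For $a>0$, draw $P$ from the Dirichlet distribution on $\mathcal A$ with parameters $aP_x^*+2$, whose sum is $A=a+2N$. The gradient $u$ of its log-density has entries $u_x=(aP_x^*+1)/P_x$ on $\mathcal A$. For any protocol, define
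$$S=\Lambda u+\sum_j\Lambda\eta_j^P.$$
For each transcript, the joint density is continuously differentiable in $P$ and vanishes on the boundary of the simplex. Integration by parts gives $\mathbb E\langle\hat P-P,S\rangle=\operatorname{tr}\Lambda$ for every estimator of finite Bayes risk. Hence
$$\mathbb E\|\hat P-P\|^2\ge M^*/\,\mathbb E\|S\|^2 .$$

By Lemma 7, the $n+1$ terms of $S$ are orthogonal. By (13), the Cauchy–Schwarz inequality, and Lemma 7,
$$\mathbb E_P\|\Lambda\eta_j^P\|^2\le\mathbb E_P\frac{\langle P^*,q_j\rangle^2}{\langle P,q_j\rangle^2}\le\sum_{x\in\mathcal A}\frac{(P_x^*)^2}{P_x}\,\mathbb E_P\frac{(q_j)_x}{\langle P,q_j\rangle}=\sum_{x\in\mathcal A}\frac{(P_x^*)^2}{P_x}.$$
The Dirichlet moments are
$$\mathbb E\frac1{P_x}=\frac{A-1}{aP_x^*+1}\le\frac A{aP_x^*},\qquad\mathbb E\,u_xu_{x'}=(A-1)(A-2)\Big(1+\frac{\mathbb 1\{x=x'\}}{aP_x^*}\Big).$$
Using $\Lambda\mathbf 1_{\mathcal A}=0$, we conclude that
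$$\mathbb E\|S\|^2\le\frac{nA}a+\frac{A^2\Gamma}{2Na}=n+2\Gamma+\frac{a\Gamma}{2N}+\frac{2N(n+\Gamma)}a.$$
The minimum over $a>0$ is $(\sqrt{n+\Gamma}+\sqrt\Gamma)^2$, as required.

### C. Part (c)

Let $\zeta=\theta+v$. The columns of uRR are $a_x=s^{(\{x\})}/\zeta$ for $x\in\mathcal X_{\rm S}$ and $a_x=\theta e_x/\zeta$ for $x\in\mathcal X_{\rm N}$. They form a basis of $\mathbb R^w$.

We reparametrize by the output distribution of uRR, which is $o=(\mathbf 1_{\mathcal X_{\rm S}}+\theta P)/\zeta$. By Theorem 1, $o=\mathbf 1/w$ corresponds to an interior point $P^*$, and $M^*=(\zeta/\theta)^2(1-1/w)$. By part (a), it suffices to bound the MSE for estimating $o$ from below by $(1-1/w)/(\sqrt n+1)^2-O(e^{-\delta\sqrt n})$.

Write $q=\sum_x\tilde q_xa_x$, so that $\langle P,q\rangle=\langle o,\tilde q\rangle$. We claim that, for all $o$ in some neighborhood $O$ of $\mathbf 1/w$,
$$\|(o_x\tilde q_x)_x\|\le\langle o,\tilde q\rangle\quad\text{for all }q\in\mathcal C. \tag{19}$$
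It suffices to check the generators. For $q=a_x$, equality holds for every $o$. For $q=s^{(y)}$ with $|y|=k\ge2$, we have $\tilde q=\zeta\mathbf 1_y-(k-1)\mathbf 1$, and
$$\Big(\sum_x\tilde q_x\Big)^2-\sum_x\tilde q_x^2=k(k-1)\Big[\zeta^2-2(w-1)\zeta+w(w-1)\frac{k-1}k\Big].$$
The bracket is at least $(e^\epsilon-m)^2-\binom{w-1}2$, which is positive since $\epsilon>\epsilon_H$. So (19) is strict for these generators at $o=\mathbf 1/w$, and it persists nearby. Shrink $O$ so that it corresponds to interior points $P$.

For any protocol, let $r_j=(o_x(\tilde q_j)_x)_x/\langle o,\tilde q_j\rangle$. Since $\sum_xa_x=\mathbf 1$, Lemma 7 shows that, given $o$, the $r_j$ are uncorrelated with mean $o$. By (19), $\|r_j\|\le1$. Hence $\mathbb E[\|r_j-o\|^2\mid o]\le1-\|o\|^2$.

Let $f$ be the Dirichlet density with all parameters equal to $\sqrt n/w$. Fix a smooth $[0,1]$-valued function $\chi$ that is compactly supported in $O$ and equals one near $\mathbf 1/w$. Take the prior proportional to $\chi^2f$.

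Let $\Sigma=\operatorname{diag}(o)-oo^\top$. Its $x$-th column $o_x(e_x-o)$ is a vector field tangent to the simplex, and $\operatorname{div}\big(f\,o_x(e_x-o)\big)=\sqrt n(1/w-o_x)f$. Integrating by parts along these fields gives
$$\mathbb E\langle\hat o-o,S\rangle=\mathbb E(1-\|o\|^2),\qquad S:=\sqrt n\Big(\frac{\mathbf 1}w-o\Big)+\frac{2\Sigma\nabla\chi}\chi+\sum_j(r_j-o).$$

The Chernoff bound for the beta marginals shows that $f$ gives mass $O(e^{-2\delta\sqrt n})$ to $\{\chi\ne1\}$, for some $\delta>0$. The factor $\chi^2$ in the prior cancels the denominator in $S$. Therefore
$$\mathbb E(1-\|o\|^2)=\Big(1-\frac1w\Big)\frac{\sqrt n}{\sqrt n+1}+O(e^{-\delta\sqrt n}),$$
$$\mathbb E\|S\|^2\le n\,\mathbb E\Big(\|o\|^2-\frac1w\Big)+n\,\mathbb E(1-\|o\|^2)+O(e^{-\delta\sqrt n})=n\Big(1-\frac1w\Big)+O(e^{-\delta\sqrt n}).$$
The Cauchy–Schwarz inequality now gives the required lower bound on $\mathbb E\|\hat o-o\|^2$. ∎
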